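# Slim Transforms Beat Every Square Transform in Exact Tensor Completion, by a Factor of the Tube Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformed nuclear norm minimization completes an $n\times n\times d$ tensor after applying an $N\times d$ matrix along its third mode. Slim transforms ($N>d$) are observed to outperform square ones. We determine how large this advantage can be. For every $\delta>0$ we construct a tight frame with $N\le(1+\delta)d$ that exactly completes a family of incoherent rank-$r$ tensors from $O(rn\log^4 n)$ random entries. On the same tensors every invertible transform needs $\Omega(rnd)$ entries, even if it is chosen after seeing the tensor and the sample. Conversely, no slim transform gains more than a factor $O(d\log^2(nd))$ on an incoherent tensor. The largest possible gain is therefore $d$, up to logarithms. Concatenating just two orthogonal transforms can already gain a factor of order $\sqrt d/\log^2 n$.

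## 1 Introduction

Videos and multispectral images are third-order tensors, often seen only in part. A widely used completion method applies a matrix $T$ to every tube and minimizes the sum of the nuclear norms of the resulting slices. Exact recovery was proved by Zhang and Aeron [2] for the Fourier transform and by Lu, Peng and Wei [3] for orthogonal transforms. Song, Ng and Zhang [4] state a bound in terms of the sum of the slice ranks. When the slices have rank of order $r$, all these bounds require at least order $rnd$ entries.

Slim transforms often do better in experiments [5, 6]. Ge, Chen, Chen and Jiang [1] extended the rank-based guarantee to injective transforms and asked why slim ones are better. They argued that, under an independence assumption, some terms in their sufficient condition shrink when transforms are concatenated. That argument compares sufficient conditions. It leaves open whether a slim transform can do anything that a well-chosen square transform cannot.

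Evidence from neighboring problems points both ways. For sparse vectors, linear dependencies among the rows of an analysis operator can help [7], and sparsity alone does not predict the number of measurements [8]. On the other hand, for standard simultaneously structured models, combining norms gives no order-wise improvement over the best single norm [9, 10].

In this paper we settle the question up to logarithmic factors. An arbitrarily small proportion of extra rows can lower the number of samples from order $rnd$ to nearly $rn$, the number of degrees of freedom. The comparison is with all square transforms, including complex, ill-conditioned and data-dependent ones, and we show that no larger gain is possible. To our knowledge, no unbounded separation of this kind was known for tensor completion. The proof also identifies a cause: redundant rows let the convex program enforce *nonlinear* relations between slices.

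Section 2 defines the transforms we use. Section 3 states the results and outlines the proofs. Section 4 explains the mechanism, and Section 5 concludes. Full proofs are in the appendices.

## 2 Defining Gated Transforms

**Notations.** Our $d$ and $N$ are the $n_3$ and $N_3$ of [1], and $n\ge2$. A tensor $\mathcal X\in\mathbb C^{n\times n\times d}$ is the list of its frontal slices $X_1,\dots,X_d$. Matrices act on lists by the mode-3 product, $(T\mathcal X)_l=\sum_kT_{lk}X_k$, and $\mathcal X(t)=\sum_kt_kX_k$.

For a list, $\|\cdot\|_*$ is the sum of the nuclear norms of its slices and $\|\cdot\|$ is their largest spectral norm. For a matrix, $\|\cdot\|_\infty$ is the largest modulus of an entry, $\|\cdot\|_{\infty,2}$ is the largest Euclidean norm of a row or column, and $\kappa$ is the condition number. $F$ is the orthogonal $d\times d$ discrete cosine matrix, so $\|F\|_\infty\le\sqrt{2/d}$. $\mathrm{St}(n,r)$ is the set of real $n\times r$ matrices with orthonormal columns.

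If $E=U\Sigma V^H$ is a compact SVD, put $\operatorname{sgn}E=UV^H$, $P_E=UU^H$, $Q_E=VV^H$, and
$$\Pi_EZ=P_EZ+ZQ_E-P_EZQ_E,\qquad \Pi_E^\perp Z=(I-P_E)Z(I-Q_E).$$
The subgradients of the nuclear norm at $E$ are the matrices $G=\operatorname{sgn}E+W$ with $\Pi_EW=0$ and $\|W\|\le1$. They satisfy
$$\|E+Z\|_*\ge\|E\|_*+\operatorname{Re}\langle G,Z\rangle+(1-\|W\|)\,\|\Pi_E^\perp Z\|_*.\tag{1}$$

### 2.1 Difficulties with Rank-Based Comparisons

Every injective $T$ contains an invertible $d\times d$ submatrix, and the slices this submatrix produces are among those of $T\mathcal X$. So a slim transform never has smaller tubal rank or total rank than the best square one. We instead use the linear relations among the slices of $T\mathcal X$. We build these relations into $T$ in small blocks.

### 2.2 Gates and Gated Transforms

**Definition 2.1 (Gate).** Let $b\ge3$ and $K=2^{b-1}$. Index rows by the odd-size sets $I\subseteq[b]$ and columns by the vectors $\epsilon\in\{\pm1\}^b$ with $\epsilon_1=1$. The $K\times K$ matrix with entries $K^{-1/2}\prod_{i\in I}\epsilon_i$ is orthogonal. The *gate of arity $b$* is the pair $(A,B)$, where $A$ consists of the $b$ rows with $|I|=1$ and $B$ of the other $K-b$ rows.

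Two properties follow directly from the definition.

- **(G1)** The columns $a_l$ of $A$ have squared norm $b/K$, and $|\langle a_l,a_{l'}\rangle|\le(1-2/b)\,b/K$ for $l\ne l'$.
- **(G2)** If $x\in\{\pm1\}^b$ and $y_I=\prod_{i\in I}x_i$ for odd $|I|\ge3$, then $A^\top x+B^\top y$ has exactly one nonzero entry.

**Definition 2.2 (Gated transform).** Partition $[d]$ into the *seeds* $[s]$, with $s\ge1$, and blocks $J_g$. Each block carries a gate $(A_g,B_g)$ of arity $b_g$, with $|J_g|=2^{b_g-1}-b_g$, and a matrix $L_g\in\mathbb R^{b_g\times d}$. Let $L$ be the stack of the $L_g$, and define
$$T_0\xi=\Big(\xi_{[s]},\ \big(A_g^\top L_g\xi+B_g^\top\xi_{J_g}\big)_g\Big).$$
The matrix $T=T_0\Psi^\top$ is *$(b,\theta)$-gated with $s$ seeds* if:

- all arities are at most $b$;
- all absolute row and column sums of $L$ are at most $\theta$;
- $\Psi\in\mathbb R^{d\times d}$ is invertible, $\|\Psi\|\le2$, and $\|\Psi^{\pm1}\|_\infty\le3/\sqrt d$.

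Such a $T$ has $N=d+\sum_gb_g$ rows. It is injective because $T_0^\top T_0=I+L^\top L$.

## 3 The Advantage of Slim Transforms over All Square Transforms

### 3.1 The Optimization Program

For an injective $T\in\mathbb C^{N\times d}$ we study the program of [1]:
$$\min_{\mathcal X'\in\mathbb C^{n\times n\times d}}\|T\mathcal X'\|_*\quad\text{s.t.}\quad\mathcal S_\Omega\mathcal X'=\mathcal S_\Omega\mathcal X.\tag{2}$$
Here $\mathcal S_\Omega$ keeps the entries in $\Omega$. We write $\Omega\sim\mathrm{Ber}(p)$ when each entry is sampled independently with probability $p$.

**Definition 3.1 (Gain).** Let $p(T,\mathcal X)$ be the infimum of the rates at which $\mathcal X$ is the unique solution of (2) with probability at least $1/2$. Put
$$\operatorname{gain}(\mathcal X)=\frac{\inf\{p(T,\mathcal X):T\text{ invertible}\}}{\inf\{p(T,\mathcal X):T\text{ injective}\}}.$$

### 3.2 Incoherence and Compatibility Conditions

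**Definition 3.2 (Rank and incoherence).** For $\mathcal X\ne0$, let $P$ and $Q$ be the orthogonal projectors onto $\sum_k\operatorname{range}X_k$ and $\sum_k\operatorname{range}X_k^H$. Put
$$r=\max(\operatorname{rank}P,\operatorname{rank}Q),\qquad \mu=\frac nr\max_i\max(P_{ii},Q_{ii}).$$

**Definition 3.3 (Compatibility).** $\mathcal X$ is *compatible* with a gated transform $T$ if any two different slices $E_l,E_{l'}$ of $T\mathcal X$ in the same gate satisfy $E_l^HE_{l'}=0$ and $E_lE_{l'}^H=0$.

Our examples have the form
$$\mathcal X=\sum_{j=1}^ru_j\otimes v_j\otimes c_j,\qquad U=(u_j),\ V=(v_j)\in\mathrm{St}(n,r),\quad c_j\in\mathbb R^d\setminus\{0\}.\tag{3}$$
This $r$ agrees with Definition 3.2. Discrete cosine columns give $\mu\le2$, so $\mu<3$ on a nonempty open set of pairs $(U,V)$.

### 3.3 Separation and Exact Completion Guarantees

**Theorem 3.4 (The largest gain).**

**(a)** Every nonzero tensor satisfies $\operatorname{gain}(\mathcal X)\le C\mu d\log^2(nd)$, where $C$ is an absolute constant.

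**(b)** For every $\delta>0$ there are $c,C>0$ with the following property. For every $d\ge C$ there is a real $N\times d$ matrix $T$ with
$$N\le(1+\delta)d,\qquad T^\top T=I,\qquad\|T\|_\infty\le C/\sqrt d,$$
and for every $r\ge Cd$ there are $c_1,\dots,c_r$, such that for all $n\ge2r$ and almost all $U,V$ the tensor (3) satisfies:

1. If $p\ge C\mu r\log^4(n)/(nd)$, then $\mathcal X$ is the unique solution of (2) under $T$ with probability at least $1-n^{-2}$.
2. If $p\le cr/n$, then with probability at least $1-2^{-n}$ there is no invertible $T'\in\mathbb C^{d\times d}$ under which $\mathcal X$ is a solution of (2).
3. If $r\ge n/4$, then for every $\Omega$ with $|\Omega|\le cn^2d$ and every injective $T'$ with at most $(1+c)d$ rows, some solution under $T'$ has relative Frobenius error at least $d^{-3}$.

In particular, there are tensors with $\mu<3$ whose gain is $\Omega(d/\log^4n)$.

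For example, when $n$, $r$ and $d$ are proportional, $T$ needs $O(n^2\log^4n)$ entries and every square transform needs $\Omega(n^3)$. Statement 3 shows that these tensors require linearly many extra rows.

The next theorem concerns the concatenated transforms analyzed in [1, Section 4.2].

**Theorem 3.5 (Two orthogonal transforms).** There are absolute constants $c,C>0$ with the following property. For $C\le\gamma\le\sqrt d$ there are orthogonal $d\times d$ matrices $T_+,T_-$, and for every $r\ge Cd$ there are $c_1,\dots,c_r$, such that for all $n\ge2r$ and almost all $U,V$ the tensor (3) satisfies:

1. If $p\ge C\mu r\log^2(n)/(\gamma n)$, then $\mathcal X$ is the unique solution under $T=2^{-1/2}[T_+^\top,T_-^\top]^\top$ with probability at least $1-n^{-2}$.
2. Statement 2 of Theorem 3.4(b) holds.
3. If $r\ge n/4$ and $|\Omega|\le cn^2d$, then under every invertible $T'$ some solution has relative Frobenius error at least $c/(\kappa(T')\sqrt\gamma)$.

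Both theorems rest on a general guarantee.

**Theorem 3.6 (Exact completion under gated transforms).** For every $b\ge3$ there are $\theta_b\in(0,1/2]$ and $C_b>0$ such that the following holds. Let $T$ be $(b,\theta_b)$-gated with $s$ seeds, and let $\mathcal X\ne0$ be compatible with $T$. If
$$p\ge C_b\,\frac sd\cdot\frac{\mu r}n\log^2(nd),\tag{4}$$
then $\mathcal X$ is the unique solution of (2) with probability at least $1-(nd)^{-2}$.

**Remark 3.7 (Comparison with existing guarantees).** Without gates, $s=d$ and (4) is the familiar rate for slices of rank $r$. With gates, only the seed slices count, even if every slice has rank of order $r$. This is the case in our examples, where the conditions in [1–4] all require $p\gtrsim r/n$.

### 3.4 Roadmap and Main Challenges of the Proof

The usual dual certificate is fitted to the tangent space of every slice. In our examples these spaces have total dimension of order $rnd$, far more than the number of samples. We therefore solve the equations at the gates deterministically, using their redundancy. What remains is a system on the seeds alone (Proposition A.1). We solve it by Gross's golfing scheme [11] with the norms of Chen [12], adapted to a projection that is not orthogonal.

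The lower bound must hold for all square transforms at once, with no control of their conditioning. We count dimensions and show that any certificate would force $V$ into a null set (Proposition C.2). This requires *every* nonzero combination of slices to have rank $\Omega(r)$.

It remains to generate $d$ slices with that property from $O(\log^2d)$ seeds. We arrange the gates so that their outputs form Sidon families whose sizes square from one level to the next.

## 4 Analysis: Where the Advantage Comes From

Take a gate of arity three and fix $x\in\{\pm1\}^3$. In the scalar case it contributes to the objective a multiple of
$$\sum_{\epsilon:\ \epsilon_1=1}\big|\langle\epsilon,x\rangle+\epsilon_1\epsilon_2\epsilon_3\,y\big|.$$
By (G2), three of the four terms vanish at $y=x_1x_2x_3$, so this value is the unique minimizer. A linear transform followed by a convex penalty has computed a product. The device resembles the local variables that encode parity checks in linear programming decoding [13].

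The product is determined by the inputs, so it should cost the slim transform no new samples. As a function of $x$, however, it is linearly independent of the inputs. A square transform can only recombine slices linearly, and it must pay for the product as for a new slice. Theorem 3.6 shows that this computation survives three changes: scalars become matrices with unknown singular vectors, gates are composed, and the inputs are not observed directly.

The bound on $L$ makes each output smaller than its inputs, so our tensors have a decaying spectrum along the third mode. This is why there is no conflict with [9, 10]. Their lower bounds depend on the ratio of the penalty to the Frobenius norm, which is small here.

## 5 Conclusion

On incoherent tensors, the largest advantage of slim over square transforms in exact completion is the tube length, up to logarithms. A tight frame of redundancy $1+\delta$ attains it, and two concatenated orthogonal transforms already give a polynomial advantage. The advantage is invisible to slice ranks and comes from nonlinear relations enforced by the redundant rows.

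# Appendices

Appendix A proves Theorem 3.6, using a lemma proved in Appendix B. Appendix C proves the lower bounds and Theorem 3.4(a). Appendix D constructs the examples and proves Theorems 3.4(b) and 3.5. Appendix E lists limitations.

## A Proof of Theorem 3.6

Write $\Phi=\Psi^{-1}$, $\nu=\mu r/n\le1$ and $E_l=(T\mathcal X)_l$. Abbreviate $P_{E_l},Q_{E_l},\Pi_{E_l}$ to $P_l,Q_l,\Pi_l$.

### A.1 Optimality Condition

**Words and weights.** A *word* is a map $Z\mapsto MZM'$, where $M$ is a product of orthogonal projectors onto subspaces of $\operatorname{range}P$ and $M'$ is such a product for $\operatorname{range}Q$. Either product may be empty. The word is *proper* if at least one is nonempty.

A linear map $\mathcal F$ between lists has *weight at most $\omega$* if each output slice has the form $\sum_\tau\alpha_\tau\mathcal E_\tau(D_{w_\tau})$, where the $D_w$ are the input slices, the $\mathcal E_\tau$ are words, and $\sum_\tau|\alpha_\tau|\le\omega$. In that case $\|\mathcal F\mathcal D\|\le\omega\|\mathcal D\|$. Weights are subadditive and submultiplicative. The weight of a scalar matrix is at most its largest absolute row sum.

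**Solving one gate.** Fix a gate, number its slices $1,\dots,K$, and put $P_0=I-\sum_lP_l$ and $Q_0=I-\sum_lQ_l$. By compatibility, $P_0,\dots,P_K$ are mutually orthogonal projectors, and so are $Q_0,\dots,Q_K$.

For $u,v\in\{0,\dots,K\}$ fix a right inverse $C_{uv}$ of $B$ whose rows indexed by $\{u,v\}\setminus\{0\}$ vanish. One exists in the form $B^\top-A^\top M$, because any two columns of $A$ are independent by (G1). For a list $\mathcal D$ of $|J_g|$ matrices define
$$\mathcal W_g(\mathcal D)_l=\sum_{u,v=0}^KP_u\,(C_{uv}\mathcal D)_l\,Q_v.$$
Then
$$B_g\mathcal W_g(\mathcal D)=\mathcal D,\qquad\Pi_l\,\mathcal W_g(\mathcal D)_l=0.\tag{5}$$
The weights of $\mathcal W_g$ and $A_g\mathcal W_g$ are at most some $\Gamma\ge1$ that depends only on $b$. Set
$$\varepsilon=\frac1{4b\Gamma},\qquad\theta_b=2^{-b}\varepsilon.$$

Let $\Lambda_g$ be the list of $b_g$ matrices whose $i$th slice is $\sum_l a_l(i)\|a_l\|^{-2}\operatorname{sgn}E_l$. Compatibility and (G1) give $\|\Lambda_g\|\le2^b$ and
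$$(A_g^\top\Lambda_g)_l=\operatorname{sgn}E_l+W_l,\qquad\Pi_lW_l=0,\qquad\|W_l\|\le1-2/b.\tag{6}$$
The stacked list $\Lambda$ satisfies $\|L^\top\Lambda\|\le\varepsilon$.

**Solving all gates.** On lists of $d$ matrices put
$$\mathcal N\mathcal D=\sum_gL_g^\top A_g\mathcal W_g(\mathcal D_{J_g}).$$
Its weight is at most $\theta_b\Gamma\le1/2$. By the Neumann series, $\mathcal K=(I+\mathcal N)^{-1}$ exists and has weight at most $2$.

Given a tensor $\mathcal Y$ and $\sigma\in\{0,1\}$, define a list $\mathcal G$ of $N$ matrices by
$$\mathcal D=\mathcal K(\Phi\mathcal Y-\sigma L^\top\Lambda),\qquad G_w=D_w\ \ (w\in[s]),\qquad\mathcal G_g=\sigma A_g^\top\Lambda_g+\mathcal W_g(\mathcal D_{J_g}).\tag{7}$$
By (5), $B_gA_g^\top=0$ and $A_gA_g^\top=I$, we get $T_0^\top\mathcal G=\mathcal D+\sigma L^\top\Lambda+\mathcal N\mathcal D=\Phi\mathcal Y$. Hence
$$T^\top\mathcal G=\mathcal Y.\tag{8}$$

**The system on the seeds.** Let $\mathbb S=\{(Z_1,\dots,Z_s):\Pi_wZ_w=Z_w\text{ for all }w\}$. Define $\mathcal P$ from tensors to $\mathbb S$, $\iota$ from $\mathbb S$ to tensors, and $\mathcal Z^\star\in\mathbb S$ by
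$$(\mathcal P\mathcal Y)_w=\Pi_w(\mathcal K\Phi\mathcal Y)_w,\qquad\iota\mathcal Z=\Psi(\mathcal Z,0),\qquad Z^\star_w=\operatorname{sgn}E_w+\Pi_w(\mathcal KL^\top\Lambda)_w.$$
The map $\mathcal N$ ignores the seed slices, so $\mathcal K(\mathcal Z,0)=(\mathcal Z,0)$. Thus $\mathcal P\iota$ is the identity on $\mathbb S$.

**Proposition A.1.** $\mathcal X$ is the unique solution of (2) if:

1. $\mathcal P$ maps the tensors supported on $\Omega$ onto $\mathbb S$; and
2. there are $\mathcal Y$ supported on $\Omega$ and $\mathcal Z\in\mathbb S$ with $\mathcal P\mathcal Y=\mathcal Z^\star$ and $\|\Phi(\mathcal Y-\iota\mathcal Z)\|\le\varepsilon$.

*Proof.* Apply (7) with $\sigma=1$. Then
$$\|\mathcal D-(\mathcal Z,0)\|=\|\mathcal K\Phi(\mathcal Y-\iota\mathcal Z)-\mathcal KL^\top\Lambda\|\le4\varepsilon=\frac1{b\Gamma}.$$
For a seed $w$, the equation $\mathcal P\mathcal Y=\mathcal Z^\star$ gives $\Pi_wG_w=\operatorname{sgn}E_w$, and $\|\Pi_w^\perp G_w\|\le1/b$. For a gate slice $l$, (5) and (6) give $\Pi_lG_l=\operatorname{sgn}E_l$ and $\|\Pi_l^\perp G_l\|\le1-2/b+1/b$.

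Let $\mathcal S_\Omega\mathcal H=0$. By (8), $\langle\mathcal G,T\mathcal H\rangle=\langle\mathcal Y,\mathcal H\rangle=0$. So (1) gives
$$\|T(\mathcal X+\mathcal H)\|_*\ge\|T\mathcal X\|_*+\frac1b\sum_l\|\Pi_l^\perp(T\mathcal H)_l\|_*.$$
Thus $\mathcal X$ is a solution. If $\mathcal X+\mathcal H$ is also one, then $\Pi_l^\perp(T\mathcal H)_l=0$ for all $l$.

In that case take any $\mathcal Y'\in\ker\mathcal P$ and apply (7) with $\sigma=0$. The resulting $\mathcal G'$ has $\Pi_lG'_l=0$ for all $l$, so $\langle\mathcal Y',\mathcal H\rangle=\langle\mathcal G',T\mathcal H\rangle=0$. By condition 1, every tensor is an element of $\ker\mathcal P$ plus a tensor supported on $\Omega$. Hence $\mathcal H=0$. ∎

### A.2 Constructing the Dual Certificate

Give $\mathbb S$ the norm
$$\|\mathcal Z\|_\circ=\max_w\max\big(\|Z_w\|_\infty/\nu,\ \|Z_w\|_{\infty,2}/\sqrt\nu\big).$$
Words preserve the property $Z=PZQ$, so $Z_w^\star=PZ_w^\star Q$. Also $\|Z^\star_w\|\le1+4\varepsilon\le2$. Therefore $\|\mathcal Z^\star\|_\circ\le2$.

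**Lemma A.2.** Fix $\mathcal Z\in\mathbb S$. Let $\Omega'\sim\mathrm{Ber}(q)$ with $q\ge C_b'(s\nu/d)\log(nd)$, where $C_b'$ is large enough, and let $\mathcal R=q^{-1}\mathcal S_{\Omega'}$. With probability at least $1-(nd)^{-10}$,
$$\|\mathcal P(\mathcal R-I)\iota\mathcal Z\|_\circ\le\tfrac12\|\mathcal Z\|_\circ,\qquad\|\Phi(\mathcal R-I)\iota\mathcal Z\|\le\tfrac\varepsilon8\|\mathcal Z\|_\circ.$$

**Proposition A.3.** Under (4), both conditions of Proposition A.1 hold with probability at least $1-(nd)^{-2}$.

*Proof.* Put $m=n^2s$ and $\ell=\lceil\log_2(2m^2)\rceil$. Write $\Omega$ as a union of $\ell$ independent $\mathrm{Ber}(q)$ sets, where $q=1-(1-p)^{1/\ell}\ge p/\ell$. Let $\mathcal R_1,\dots,\mathcal R_\ell$ be the corresponding operators. From $\mathcal Z^{0}=\mathcal Z\in\mathbb S$ define $\mathcal Z^{t}=-\mathcal P(\mathcal R_t-I)\iota\mathcal Z^{t-1}$, and define the linear maps
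$$\mathsf Y\mathcal Z=\sum_{t=1}^\ell\mathcal R_t\iota\mathcal Z^{t-1},\qquad\mathsf D\mathcal Z=\sum_{t=1}^\ell(\mathcal R_t-I)\iota\mathcal Z^{t-1},\qquad\mathsf M\mathcal Z=\mathcal Z^\ell.$$
Then $\mathsf Y\mathcal Z$ is supported on $\Omega$, $(\mathsf Y-\mathsf D)\mathcal Z\in\iota\mathbb S$, and $\mathcal P\mathsf Y=I-\mathsf M$.

Let $\mathcal B^{ijw}\in\mathbb S$ have $\Pi_w(e_ie_j^\top)$ in position $w$ and zeros elsewhere. Apply Lemma A.2 at every step, conditionally on the earlier steps, starting from $\mathcal Z^\star$ and from each $\mathcal B^{ijw}$. Except with probability $(m+1)\ell(nd)^{-10}\le(nd)^{-2}$, all these starting points satisfy
$$\|\mathsf M\mathcal Z\|_\circ\le2^{-\ell}\|\mathcal Z\|_\circ,\qquad\|\Phi\mathsf D\mathcal Z\|\le\tfrac\varepsilon4\|\mathcal Z\|_\circ.\tag{9}$$

Every $\mathcal Z\in\mathbb S$ equals $\sum Z_w(i,j)\mathcal B^{ijw}$, where $|Z_w(i,j)|\le\nu\|\mathcal Z\|_\circ$ and $\|\mathcal B^{ijw}\|_\circ\le1/\nu$. So (9) holds on all of $\mathbb S$ with an extra factor $m$. In particular $\mathsf M$ has operator norm at most $1/(2m)$. Hence $I-\mathsf M$ is invertible, which gives condition 1.

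Let $\mathcal Z'=(I-\mathsf M)^{-1}\mathsf M\mathcal Z^\star$, so that $\|\mathcal Z'\|_\circ\le2/m$. Put $\mathcal Y=\mathsf Y(\mathcal Z^\star+\mathcal Z')$. Then $\mathcal P\mathcal Y=\mathcal Z^\star$ and $\|\Phi\mathsf D(\mathcal Z^\star+\mathcal Z')\|\le\varepsilon/2+\varepsilon/2$. This is condition 2. ∎

Propositions A.1 and A.3 prove Theorem 3.6.

## B Proof of the Norm-Bounding Lemma

We use the matrix Bernstein inequality [14]. Let $S_i$ be independent centered $m_1\times m_2$ matrices with $\|S_i\|\le R$, and suppose that $\|\sum\mathbb ES_iS_i^H\|$ and $\|\sum\mathbb ES_i^HS_i\|$ are at most $\sigma^2$. Then
$$\mathbb P\Big(\big\|\sum S_i\big\|\ge t\Big)\le(m_1+m_2)\exp\Big(-\frac{t^2}{2\sigma^2+2Rt/3}\Big).$$

*Proof of Lemma A.2.* Assume $\|\mathcal Z\|_\circ=1$ and put $\lambda=36s\nu/d$. Fix $w\in[d]$ and let $x_{ijk}=\Phi_{wk}(\iota\mathcal Z)_{ijk}$. The assumptions on $\Psi$ give
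$$|(\iota\mathcal Z)_{ijk}|\le3s\nu/\sqrt d,\qquad\sum_k|(\iota\mathcal Z)_{ijk}|^2\le4\sum_{w'\le s}|Z_{w'}(i,j)|^2.$$
Since $|\Phi_{wk}|\le3/\sqrt d$, it follows that
$$|x_{ijk}|\le\lambda,\qquad\sum_k|x_{ijk}|^2\le\lambda\nu,\qquad\sum_{j,k}|x_{ijk}|^2\le\lambda,\qquad\sum_{i,k}|x_{ijk}|^2\le\lambda.\tag{10}$$

The $w$th slice of $\Phi(\mathcal R-I)\iota\mathcal Z$ is $\sum_{ijk}\zeta_{ijk}x_{ijk}e_ie_j^\top$. Here the $\zeta_{ijk}$ are independent and centered, with $|\zeta_{ijk}|\le1/q$ and $\mathbb E\zeta_{ijk}^2\le1/q$. By (10), this sum has Bernstein parameters $R,\sigma^2\le\lambda/q$.

Next apply a proper word $Z\mapsto MZM'$ to this slice. If $M$ is a nonempty product, then $M=PMP$ is a contraction. Its entries are therefore at most $\nu$ in modulus, and its rows and columns have norm at most $\sqrt\nu$. The same holds for $M'$. For an empty product these bounds are $1$. Using (10):

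- In entry $(i',j')$ the coefficient of $\zeta_{ijk}$ is $x_{ijk}M_{i'i}M'_{jj'}$. These coefficients have modulus at most $\lambda\nu$, and their squared moduli sum to at most $\lambda\nu^2$.
- In column $j'$ the coefficient is the vector $x_{ijk}M'_{jj'}Me_i$. These vectors have norm at most $\lambda\sqrt\nu$. Their squared norms sum to at most $\lambda\|M'e_{j'}\|^2\max_i\|Me_i\|^2\le\lambda\nu$. Rows are symmetric.

Each slice of $\mathcal P\mathcal Y$ is a combination of proper words applied to slices of $\Phi\mathcal Y$, with coefficients of total modulus at most $3\cdot2=6$. Apply the triangle inequality in $\ell_\infty$ and $\ell_2$ over $(i,j,k)$. Every entry of $\mathcal P(\mathcal R-I)\iota\mathcal Z$ divided by $\nu$, and every row or column divided by $\sqrt\nu$, then has Bernstein parameters $R\le6\lambda/q$ and $\sigma^2\le36\lambda/q$.

Bernstein's inequality with $t=\varepsilon/8$ and a union bound over $d+s(n^2+2n)$ events finish the proof. ∎

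## C Lower Bounds

If $\mathcal X$ solves (2) under a transform $T$, first-order optimality gives subgradients $G_l$ at the slices $E_l$ of $T\mathcal X$ such that
$$\mathcal Y=T^H\mathcal G\ \text{ is supported on }\Omega.\tag{11}$$

### C.1 Arbitrary Transforms

**Proposition C.1.** For every $\mathcal X\ne0$ and every fixed injective $T$, the probability that $\mathcal X$ solves (2) is at most $(pnd/r)^r$.

*Proof.* By symmetry assume $r=\operatorname{rank}P$. The matrix $M=\sum_l(E_lE_l^H)^{1/2}$ has rank $r$, since $T$ is injective. Under (11),
$$M=\sum_lE_lG_l^H=\sum_kX_kY_k^H.$$
Hence, for every $i$, $Me_i$ lies in $\mathbb V_i=\operatorname{span}\{X_ke_j:(i,j,k)\in\Omega\}$.

The spaces $\mathbb V_i$ are independent and identically distributed. Choose $r$ indices $i$ for which the vectors $Me_i$ are linearly independent. Summing over these indices,
$$\sum_i\mathbb P(Me_i\in\mathbb V_i)=\sum_i\mathbb P(Me_i\in\mathbb V_1)\le\mathbb E\dim\mathbb V_1\le pnd.$$
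Independence and the arithmetic–geometric mean inequality give the claim. ∎

*Proof of Theorem 3.4(a).* Proposition C.1 gives $p(T,\mathcal X)\ge r/(2nd)$ for every $T$. Theorem 3.6 without gates gives $p(F,\mathcal X)\le C\mu r\log^2(nd)/n$. ∎

### C.2 Square Transforms

Call $c_1,\dots,c_r$ *$(\beta,\eta)$-spread*, where $\beta,\eta>0$, if for every $t\in\mathbb C^d$ at least $\beta r$ indices $j$ satisfy $|t^\top c_j|\ge\eta\|t\|$. For the tensor (3), the numbers $|t^\top c_j|$ are singular values of $\mathcal X(t)$.

**Proposition C.2.** Let the $c_j$ be $(\beta,\eta)$-spread, with $r\ge16d/\beta$ and $n\ge2r$. Let $U$ have no zero entry. For almost every $V$ the following holds. If $p\le\beta r/(24n)$, then with probability at least $1-2^{-n}$ the tensor (3) solves (2) under no invertible transform.

*Proof.* Call $i\in[n]$ *light* if, for every $k$, at most $\beta r/4$ indices $j$ have $(i,j,k)\in\Omega$. A binomial variable is at least $x$ with probability at most $2^{-x}$ when $x$ is at least six times its mean. So a given $i$ fails to be light with probability at most $d\,2^{-4d}\le1/2$. By independence, some index is light with probability at least $1-2^{-n}$.

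It suffices to show that the set of $V$ for which (11) holds, for some invertible $T$ and some $\Omega$ with a light index, is null.

*Equations satisfied by $V$.* Let $i$ be light. Let $y$ and $g$ be the $d\times n$ matrices with rows $e_i^\top Y_k$ and $g_l=e_i^\top G_l$. They have the same row space, because $y=T^Hg$. Write $t_l^\top$ for the rows of $T$ and put $I_l=\{j:t_l^\top c_j\ne0\}$, so $|I_l|\ge\beta r$. Since $G_l$ is a subgradient,
$$g_lv_j=\frac{t_l^\top c_j}{|t_l^\top c_j|}\,U_{ij}\qquad(j\in I_l).\tag{12}$$
In particular $q=\operatorname{rank}g$ satisfies $1\le q\le d$. Keep $q$ independent rows $g_l$ and their equations (12).

*Counting parameters.* These equations are determined by finitely many discrete choices and the following data:

- $q$ rows of $y$ spanning its row space, each with at most $\beta r/4$ nonzero entries;
- a $q\times q$ matrix expressing the chosen $g_l$ in those rows;
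- the $q$ vectors $t_l$.

The number of real parameters is at most $q\beta r/2+2q^2+2qd\le\frac34q\beta r$.

*Counting constraints.* Fix the parameters. Expanding the nonzero wedge product of the $g_l$, we can choose the real or imaginary part of each so that the resulting real $q\times n$ matrix $\hat g$ has rank $q$. Then (12) prescribes at least $q\beta r$ entries of $\hat gV\in\mathbb R^{q\times r}$.

Every fiber of $V\mapsto\hat gV$ has dimension at most $\dim\mathrm{St}(n,r)-qr$. Indeed, after a rotation, fixing $\hat gV$ fixes the first $q$ rows $V_1$ of $V$. Since $n-q\ge r$, the remaining rows have the form $V'(I-V_1^\top V_1)^{1/2}$ with $V'\in\mathrm{St}(n-q,r)$, and $\dim\mathrm{St}(n-q,r)=\dim\mathrm{St}(n,r)-qr$.

A semialgebraic set that maps semialgebraically into a set of dimension $a$, with fibers of dimension at most $a'$, has dimension at most $a+a'$. Semialgebraic maps do not increase dimension [15]. So, for fixed parameters, the solutions $V$ have codimension at least $q\beta r$ in $\mathrm{St}(n,r)$. Their union over all parameters has codimension at least $q\beta r/4>0$ and is null. ∎

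**Proposition C.3.** Let the $c_j$ in (3) be $(\beta,\eta)$-spread. Let $T$ be injective with $N$ rows, and suppose
$$2|\Omega|+2(N-d)n^2\le\beta^2r^2d/8.$$
Then some solution $\hat{\mathcal X}$ of (2) has $\|\hat{\mathcal X}-\mathcal X\|_F^2\ge\beta r\eta^2/2$. If $N=d$, it also has $\|\hat{\mathcal X}-\mathcal X\|_F^2\ge\beta rd\eta^2/(4\kappa(T)^2)$.

*Proof.* We use the face-dimension argument of Pataki [16]. Let $\hat{\mathcal X}$ be an extreme point of the compact convex solution set. Let $\hat U_l\Sigma_l\hat V_l^H$ be a compact SVD of $(T\hat{\mathcal X})_l$, of rank $r_l$.

The lists $(\hat U_lM_l\hat V_l^H)_l$ with $M_l$ Hermitian form a real space of dimension $\sum r_l^2$. Requiring such a list to equal $T\mathcal H$ with $\mathcal S_\Omega\mathcal H=0$ imposes at most $2(N-d)n^2+2|\Omega|$ real linear conditions. Along such an $\mathcal H$ the objective is affine near $\hat{\mathcal X}$, hence constant by optimality. Extremality then forces $\mathcal H=0$. Therefore $\sum r_l^2\le\beta^2r^2d/8$.

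At most $d/2$ rows have $r_l>\beta r/2$, so at least $d/2$ nonzero rows $t_l^\top$ have $r_l\le\beta r/2$. For each of these, the Eckart–Young theorem gives
$$\|(\hat{\mathcal X}-\mathcal X)(t_l)\|_F^2\ge\tfrac12\beta r\eta^2\|t_l\|^2.$$
One such row gives the first bound, by Cauchy–Schwarz. For square $T$, sum over these rows and use $\|t_l\|\ge\sigma_{\min}(T)$. ∎

## D The Constructions

### D.1 A Network of Sidon Families

A *character* is a product of distinct variables from a set of independent uniform signs. A family of distinct characters is *Sidon* if no four distinct members have product $1$. Expanding the fourth power shows, as in [17], that every real linear combination $f$ of a Sidon family satisfies
$$\mathbb Ef^4\le3(\mathbb Ef^2)^2.\tag{13}$$

**Lemma D.1.** Let $b\ge3$ and let $m$ be coprime to $(b-1)!$. Let $\chi^1,\dots,\chi^b$ be Sidon families in disjoint sets of variables, each indexed by $\mathbb Z_m$. For $I\subseteq[b]$ with $|I|\ge3$, the characters $\prod_{i\in I}\chi^i_{u+iv}$, $(u,v)\in\mathbb Z_m^2$, are distinct and form a Sidon family.

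*Proof.* Any two of the forms $\phi_i(u,v)=u+iv$ determine $(u,v)$. This gives distinctness.

Suppose four distinct points $x_1,\dots,x_4$ give product $1$. For each $i\in I$, the four values of $\phi_i$ must coincide in pairs. Two distinct points agree in at most one form, so different forms use different pairings. We may therefore assume that $\phi_i,\phi_j,\phi_k$ use the pairings $12|34$, $13|24$ and $14|23$.

Write $\phi_k=\alpha\phi_i+\alpha'\phi_j$, where $\alpha,\alpha'$ are units. Put $e=\phi_i(x_1-x_3)$ and $e'=\phi_j(x_1-x_2)$. Then
$$0=\phi_k(x_1-x_4)=\alpha e+\alpha'e',\qquad0=\phi_k(x_2-x_3)=\alpha e-\alpha'e'.$$
Since $m$ is odd, $e=e'=0$. Hence $x_1=x_2$, a contradiction. ∎

**The network.** Fix $b\ge3$, $K=2^{b-1}$, a height $H\ge0$, and $m_0$ coprime to $(b-1)!$. Put $m_h=m_0^{2^h}$ and take $b$ complete ternary trees of height $H$.

- Each leaf owns $m_0$ fresh signs. These are seeds.
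- Each node of height $h+1$ has $m_h^2$ gates of arity three. Gate $(u,v)$ reads member $u+iv$ of the $i$th child's family, for $i=1,2,3$, and outputs the product. By Lemma D.1 the outputs form a Sidon family, which we index by $\mathbb Z_{m_{h+1}}$.
- At height $H+1$ there are $g_0\le m_H^2$ gates of arity $b$. They read the $b$ roots in the same way, with the pairs $(u,v)$ taken in order of increasing $v$. Each outputs the products of its inputs over all sets $I$ of odd size at least three.
- Further seeds, read by no gate, may be added.

Let $\chi(z)\in\{\pm1\}^d$ list all seeds and outputs as functions of the seeds $z$. These characters are distinct, since two different families of outputs involve different sets of leaves. All have odd degree.

**Lemma D.2.** Put $\beta=1/(64(K+1)^2)$. For every $t\in\mathbb R^d$,
$$\mathbb P\big(t^\top\chi(z)\ge\|t\|/2\big)\ge2\beta.$$

*Proof.* Let $f=t^\top\chi$, so $\mathbb Ef^2=\|t\|^2$. Let $f_v$ be the part of $f$ belonging to the tree node $v$. Put $v$ in class $i\in\{1,2,3\}$ if it is an $i$th child, and put the roots in class 1.

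Multiply the seeds of each leaf by a new independent sign, one sign per leaf. This preserves their law and multiplies $f_v$ by the product $\tau_v$ of the new signs below $v$.

Within one class the $\tau_v$ are independent. Indeed, in any nonempty set of nodes of that class, take a highest node and descend from it through children of other classes. The leaf reached lies below exactly one node of the set, so the product of the $\tau_v$ over the set is not constant.

Summing over one class, apply (13) first to the $\tau_v$, then use the triangle inequality and (13) for each $f_v$:
$$\mathbb E\Big(\sum_vf_v\Big)^4\le3\,\mathbb E\Big(\sum_vf_v^2\Big)^2\le3\Big(\sum_v\|f_v\|_{L^4}^2\Big)^2\le9\Big(\sum_v\|f_v\|_{L^2}^2\Big)^2.$$

The top outputs form $K-b$ Sidon families by Lemma D.1, and the added seeds form one more. So $f$ is a sum of at most $K+1$ orthogonal pieces, each with $L^4$ norm at most $\sqrt3$ times its $L^2$ norm. Hence $\mathbb Ef^4\le9(K+1)^2\|t\|^4$.

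The Paley–Zygmund inequality gives $\mathbb P(|f|\ge\|t\|/2)\ge1/(16(K+1)^2)$. Since $f(-z)=-f(z)$, the claim follows. ∎

**From the network to a transform.** Choose amplitudes $1=\eta_0\ge\dots\ge\eta_{H+1}>0$. Let $\xi(z)$ be $\chi(z)$ with each coordinate of height $h$ multiplied by $\eta_h$. For a gate of height $h+1$, let the $i$th row of $L_g$ have the single nonzero entry $\eta_{h+1}/\eta_h$, placed at the gate's $i$th input. By (G2),
$$T_0\xi(z)\ \text{ has exactly one nonzero entry in each gate.}\tag{14}$$

**Lemma D.3.** Let $\Theta$ be a real matrix with $d$ columns whose absolute row and column sums are at most $1/2$. Put $R=(I+\Theta^\top\Theta)^{1/2}$. Then $I\preceq R\preceq\sqrt2I$ and $\|R^{\pm1}F\|_\infty\le2/\sqrt d$. If $r/d$ exceeds a constant depending only on $b$, there are $z_1,\dots,z_r$ such that the vectors
$$c_j=F^\top R\,\xi(z_j)\tag{15}$$
are $(\beta,\eta_{H+1}/3)$-spread.

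*Proof.* The absolute row sums of $\Theta^\top\Theta$ are at most $1/4$. By the binomial series, those of $R^{\pm1}$ are at most $(3/4)^{-1/2}\le\sqrt2$. This gives the claims on $R$.

For $r$ independent samples, the expected largest difference between empirical and true probabilities over a class of VC dimension $D$ is $O(\sqrt{D/r})$ [18, Theorem 8.3.23]. Half-spaces of $\mathbb R^d$ have $D=d+1$. By Lemma D.2 we can therefore choose the $z_j$ so that, for every real $t$, at least $\beta r$ of them satisfy $t^\top\chi(z_j)\ge\|t\|/2$.

For complex $t$, apply this to its real or imaginary part, whichever is longer. So the $\chi(z_j)$ are $(\beta,1/3)$-spread. The linear map taking $\chi(z_j)$ to $c_j$ has smallest singular value at least $\eta_{H+1}$. ∎

### D.2 Proof of Theorem 3.4(b)

*Parameters.* Assume $\delta\le1$ and choose $b$ with $7b/(K-b)\le\delta$. Let $m_0$ be a prime larger than $\max(b,6)$, and put $d'=d/(K-b)$. Let $H$ be the least height with $m_H^2\ge d'$. For large $d$ we have $H\ge1$, so $m_H=m_{H-1}^2<d'$ and $2^H\le\log_2d$.

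The trees contain $b\sum_h3^{H-h}m_h\le2bm_H\le2bd'<d$ coordinates. Add $g_0\le d'$ top gates and fewer than $K$ further seeds to reach exactly $d$ coordinates. Then
$$N-d\le3\cdot2bd'+bd'\le\delta d,\qquad s\le bm_03^H+K\le C\log^2d.$$

*The transform.* A coordinate of height $h$ is read by at most $m_h$ gates. Set $\eta_{h+1}=\theta_b\eta_h/m_h$, so the absolute row and column sums of $L$ are at most $\theta_b$. Apply Lemma D.3 with $\Theta=L$ and put
$$T=T_0R^{-1}F.$$
This matrix is $(b,\theta_b)$-gated, and $T^\top T=I$. The rows of $T_0$ have $\ell_1$ norm at most $\sqrt K$, so $\|T\|_\infty\le2\sqrt{K/d}$.

*Statements 1 and 2.* Take the $c_j$ from (15). Then $Tc_j=T_0\xi(z_j)$ and $(T\mathcal X)_l=\sum_j(Tc_j)_l\,u_jv_j^\top$. By (14), $\mathcal X$ is compatible with $T$. Theorem 3.6 gives statement 1, since $d\le n$. Proposition C.2 gives statement 2.

*Statement 3.* We have $\prod_{h\le H}m_h\le m_H^2\le d^2$, so $\eta_{H+1}\ge\theta_b^{H+1}d^{-2}\ge d^{-2}(\log d)^{-O_b(1)}$. Also $\|\mathcal X\|_F^2\le2rd$. When $r\ge n/4$ and $c$ is small, Proposition C.3 applies. It gives squared relative error at least $\beta\eta_{H+1}^2/(36d)$, which exceeds $d^{-6}$ for large $d$. ∎

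### D.3 Proof of Theorem 3.5

*Parameters.* Take $b=4$, $H=0$, and $m_0\in[d/\gamma,\,d/\gamma+4]$ coprime to $6$. Use $g_0=\lfloor(d-4m_0)/4\rfloor\le m_0^2$ gates and at most three further seeds. Then $s\le Cd/\gamma$, and each seed is read by at most $\lceil g_0/m_0\rceil\le\gamma$ gates. Set $\eta_1=\theta_4/\gamma$.

Each gate has four inputs and four outputs. Write $\xi=(z,y)$ for the seed and output parts, and $L=[L_1,0]$ with $L_1\in\mathbb R^{(d-s)\times s}$. Order each gate's outputs so that the $i$th omits the $i$th input. Then column $\epsilon$ of $B$ equals $\pi(\epsilon)a_\epsilon$, where $\pi(\epsilon)=\epsilon_1\epsilon_2\epsilon_3\epsilon_4$. For each value of $\pi$, the four vectors $\sqrt2a_\epsilon$ form an orthonormal basis of $\mathbb R^4$.

*The transforms.* Let $O_\pm$ be the block-diagonal orthogonal matrix that is the identity on the seeds and, on each gate, has the rows $\sqrt2a_\epsilon^\top$ with $\pi(\epsilon)=\pm1$. Apply Lemma D.3 with the following $\Theta$, and define
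$$\Theta=\begin{pmatrix}0&-L_1^\top\\L_1&0\end{pmatrix},\qquad T_\pm=O_\pm(I\pm\Theta)R^{-1}F.$$
Since $\Theta$ is skew-symmetric, $(I\pm\Theta)^\top(I\pm\Theta)=R^2$. So $T_+$ and $T_-$ are orthogonal.

*Statement 1.* For $x=F^\top R\xi$, the entries of $Tx$ are the two groups $(z\mp L_1^\top y)/\sqrt2$ and, up to signs, the gate entries of $T_0\xi$. Let $T^\flat$ be obtained from $T$ by undoing those signs and replacing the two groups by their sum $\sqrt2z$. Then $T^\flat$ is $(4,\theta_4)$-gated, with $L/\sqrt2$ in place of $L$ and $\Psi^\top=\operatorname{diag}(\sqrt2I_s,I)R^{-1}F$.

Take the $c_j$ from (15). By (14), $\mathcal X$ is compatible with $T^\flat$. The triangle inequality gives $\|T\mathcal X'\|_*\ge\|T^\flat\mathcal X'\|_*$ for every $\mathcal X'$. Equality holds at $\mathcal X$. Indeed, for each $\xi(z_j)$ the entries of $z$ are $\pm1$ and those of $L_1^\top y$ have modulus less than $1$, so the two groups have matching signs.

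Hence $\mathcal X$ is the unique solution under $T$ whenever it is the unique solution under $T^\flat$. Theorem 3.6 now gives statement 1.

*Statements 2 and 3.* Proposition C.2 gives statement 2. Finally,
$$\|\mathcal X\|_F^2\le2r(s+d\eta_1^2)\le Crd/\gamma,$$
while Proposition C.3 gives squared error at least $crd/(\gamma^2\kappa(T')^2)$. Dividing proves statement 3. ∎

## E Limitations

- The transforms and the third-mode factors are constructed together. The theorems determine the largest possible advantage. They do not quantify the advantage of framelets or oversampled Fourier transforms on natural data.
- The separation concerns exact recovery. The error bounds for square transforms are polynomially small, and we do not prove a comparable gap at constant relative error.
- The examples need $r\ge Cd$. The upper bound on the gain contains the factor $\mu$, and the logarithms and the dependence on $\delta$ are not optimized.
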